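\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ADQBF}{\mathrm{ADQBF}}
\newcommand{\DQBF}{\mathrm{DQBF}}
\newcommand{\TRUE}{\mathrm{TRUE}}
\newcommand{\AEXP}{\mathbf{AEXPTIME}(\mathrm{poly})}
\newcommand{\SigmaE}[1]{\Sigma^{\mathrm{E}}_{#1}}
\newcommand{\PiE}[1]{\Pi^{\mathrm{E}}_{#1}}
\newcommand{\SO}{\mathsf{SO}_2}
\newcommand{\U}{\mathsf{U}}
\newcommand{\ph}{\mathrm{ph}}
\newcommand{\tu}[1]{\bar{#1}}
\newcommand{\imp}{\rightarrow}

\title{A Direct Proof of Completeness for\\
Alternating Dependency Quantified Boolean Formulae}
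\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Hannula, Kontinen, L\"uck and Virtema:
truth of alternating dependency quantified Boolean formulae ($\ADQBF$) is
$\AEXP$-complete, and the fragment with $k$ quantifier blocks, the last of
them existential, is complete for $\SigmaE{k}$ if $k$ is odd and for
$\PiE{k}$ if $k$ is even. The original proof starts from a completeness
theorem for second-order propositional logic and passes through several normal
forms. Ours is one logspace reduction from alternating Turing machines, whose
matrix consists of five implications. The hardness part of the second-order
theorem follows as a corollary.
\end{abstract}

\section{Introduction}

In a quantified Boolean formula, an existential variable may depend on all the
universal variables to its left, and deciding truth is
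$\mathbf{PSPACE}$-complete~\cite{SM73}. If the permitted dependencies are
listed explicitly, one obtains the $\mathbf{NEXPTIME}$-complete problem
$\DQBF$~\cite{PRA01}. Hannula, Kontinen, L\"uck and Virtema~\cite{HKLV16}
added universal quantification over Skolem functions. They proved that the
resulting formalism, $\ADQBF$, is complete for $\AEXP$ and has fragments
complete for levels of the exponential hierarchy
\cite[Theorem~3.11]{HKLV16}.

Their lower bound takes as given the completeness of second-order
propositional logic $\SO$~\cite{Lohrey12,Lueck16}. They flatten nested terms,
move function quantifiers to the front, split each function symbol into one
copy per occurrence, replace existentially quantified arguments by universal
ones, and Skolemize. L\"uck~\cite{Lueck16} treats the corresponding fragments
of $\SO$ by adapting the oracle characterizations of the
hierarchy~\cite{Orponen83,BW98} to machines that ask a single query. Later
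work refines these results to Horn and Krom matrices~\cite{HKLV21}. For
$\DQBF$, the case of one existential block, Chen, Huang, Lu and
Tan~\cite{CHLT22} give simple proofs. One of them guesses two copies of a
computation tableau and compares them pointwise.

We show that alternation costs only one more variable per block. The Skolem
function of the $i$th such variable tells the machine which transition to take
at time $t$, should it then be in its $i$th phase. Every function of this kind
is a legal move, and the formula reads it at just one argument. So universally
quantified functions never have to be checked or copied. Together the
functions determine a single run, which the last existential block writes
down.

The ingredients are classical. Replacing alternation by quantified sequences
of choices underlies the quantifier characterizations of the polynomial
hierarchy~\cite{Stockmeyer76,Wrathall76,CKS81}; see
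\cite[Lemma~7]{Lueck16} for exponential time, and \cite{BMMP17,Mansutti21}
for a version with polynomially many alternations in which whole segments of a
computation are quantified. Separate variables for state, head and tape are
used by Cook~\cite{Cook71}, and the device of two equal copies appears in
\cite{HKLV16,CHLT22}. Our contribution is to combine them so that no
intermediate complete problem and no normal form for formulae is needed.

Section~\ref{sec:adqbf} recalls $\ADQBF$ and its upper bound.
Section~\ref{sec:machines} expresses acceptance by means of choice functions,
and Section~\ref{sec:complexity} gives the reduction. The team-based logics
also studied in \cite{HKLV16} are not considered here.

We use alternating Turing machines~\cite{CKS81}. A step from an existential to
a universal state, or conversely, is an \emph{alternation}, and a computation
path with $j-1$ alternations has $j$ \emph{phases}. A language is in
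$\SigmaE{k}$ (resp.\ $\PiE{k}$) if it is decided by a machine with an
existential (resp.\ universal) initial state, all of whose paths halt within
$2^{n^{O(1)}}$ steps and have at most $k$ phases. Allowing $n^{O(1)}$ phases
gives $\AEXP$. All hardness statements refer to logspace many-one reductions.

\section{Alternating dependency quantified formulae}\label{sec:adqbf}

The definitions and the upper bound in this section are those of
\cite{HKLV16}.

\begin{definition}
An \emph{$\ADQBF$-instance with $k$ blocks} consists of a formula
\[
\forall \tu p\;(Q_1\tu q_1)\cdots(Q_k\tu q_k)\;\theta
\]
and a \emph{constraint} $C_q\subseteq\tu p$ for each variable $q$ in
$\tu q_1,\dots,\tu q_k$. Here $\tu p,\tu q_1,\dots,\tu q_k$ are disjoint
tuples of distinct variables, the \emph{matrix} $\theta$ is a propositional
formula in these variables, and $Q_1,\dots,Q_k$ alternate between $\exists$
and $\U$. The instance belongs to $\Sigma_k$-$\ADQBF$ if $Q_1=\exists$, and to
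$\Pi_k$-$\ADQBF$ if $Q_1=\U$.
\end{definition}

\begin{definition}
A \emph{Skolem function} for $q$ is a map
$F_q\colon\{0,1\}^{C_q}\to\{0,1\}$. A family $(F_q)_q$ \emph{satisfies} a
propositional formula if, for every assignment $\alpha$ to $\tu p$, the
formula holds when each $q$ is given the value $F_q(\alpha|_{C_q})$. The
instance above is \emph{true} if
\[
Q_1(F_q)_{q\in\tu q_1}\cdots Q_k(F_q)_{q\in\tu q_k}:\quad
(F_q)_q\text{ satisfies }\theta,
\]
where $\U$ is read as ``for all''. For a class $\mathsf L$ of instances,
$\TRUE(\mathsf L)$ is the set of its true members.
\end{definition}

\begin{example}
Let $C_q=\{p\}$ and $C_{q'}=\{p'\}$. The formula
$(p\leftrightarrow p')\imp(q\leftrightarrow q')$ is satisfied iff $F_q$ and
$F_{q'}$ are the same unary function. Adding it as a conjunct therefore lets a
matrix read one existentially quantified function at two arguments. This does
not work under $\U q\,\U q'$, where the conjunct simply makes the instance
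false.
\end{example}

\begin{lemma}\label{lem:upper}
$\TRUE(\ADQBF)$ is in $\AEXP$. For $k\ge1$, its restrictions to
$\Sigma_k$-$\ADQBF$ and $\Pi_k$-$\ADQBF$ are in $\SigmaE{k}$ and $\PiE{k}$,
respectively.
\end{lemma}
\begin{proof}
An instance of length $\ell$ has at most $\ell$ Skolem functions, each with a
table of at most $2^\ell$ bits. Choose the tables block by block,
existentially for $\exists$ and universally for $\U$. Then, without a further
alternation, evaluate $\theta$ under each of the at most $2^\ell$ assignments
to $\tu p$.
\end{proof}

\section{Alternating machines and choice functions}\label{sec:machines}

We make the usual assumptions on a machine $M$. It has one tape, with cells
$0,1,2,\dots$ and alphabet $\Gamma$ containing the blank $\square$. The input
$w=w_0\cdots w_{n-1}$ occupies the first cells, and the head starts at cell
$0$ and never leaves the tape. The state set $R$ consists of existential,
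universal, accepting and rejecting states, and there are two transition
functions
\[
\delta_0,\delta_1\colon R\times\Gamma\to R\times\Gamma\times\{-1,0,1\}.
\]
For a halting (accepting or rejecting) state $r$ we put
$\delta_b(r,c)=(r,c,0)$. The standard simulations that achieve this form
increase the running time polynomially. They add no alternations, because
auxiliary states can be given the type of the state being simulated.

A configuration $K$ thus has two successors $K^0,K^1$, possibly equal. A
halting configuration is \emph{winning} if it is accepting, an existential one
if some successor is winning, and a universal one if both are. The machine
accepts $w$ if its initial configuration $K_0$ is winning.

Fix $M$, $w$ and numbers $k,m\ge1$ such that $T:=2^m-1\ge n$ and every path of
$M$ on $w$ halts within $T$ steps and has at most $k$ phases. Put
$D:=\{0,\dots,T\}$. Let $\Game_1,\dots,\Game_k$ alternate between $\exists$
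and $\forall$, with $\Game_1$ the type of the initial state.

We let the state record the current phase. That is, we replace $R$ by
$R\times\{1,\dots,k\}$, where the second component starts at $1$ and, as long
as it is below $k$, increases by one at each alternation. We keep the names
$R$ and $\delta_b$, and write $\ph(r)$ or $\ph(K)$ for this component. It
never decreases, and every configuration $K$ reachable from $K_0$ satisfies
\begin{equation}\label{eq:win}
K\text{ is winning}\iff \Game_{\ph(K)}\,b\in\{0,1\}:\ K^b\text{ is winning}.
\end{equation}
For halting $K$ this holds because $K^0=K^1=K$.

\begin{definition}
The \emph{run} determined by \emph{choice functions}
$f_1,\dots,f_k\colon D\to\{0,1\}$ is the sequence $K_0,\dots,K_T$ given by
\begin{equation}\label{eq:run}
K_{t+1}:=K_t^{\,b},\qquad\text{where } b=f_{\ph(K_t)}(t).
\end{equation}
It is \emph{accepting} if $K_T$ is accepting.
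\end{definition}

The next lemma holds because a run reads the bits $f_i(t)$ in the order in
which they are quantified.

\begin{lemma}\label{lem:choice}
$M$ accepts $w$ if and only if
\[
\Game_1f_1\cdots\Game_kf_k:\quad
\text{the run determined by $f_1,\dots,f_k$ is accepting.}
\]
\end{lemma}
\begin{proof}
Expand each $\Game_if_i$ into the bit quantifiers
$\Game_if_i(0)\cdots\Game_if_i(T)$, and call the whole prefix $\mathcal Q$.
For a configuration $K$ reachable in exactly $t\le T$ steps, let $W_{K,t}$ be
the following condition on the bits: rule~\eqref{eq:run}, started in $K$ at
time $t$, gives an accepting configuration at time $T$. We show by downward
induction on $t$ that $\mathcal Q\,W_{K,t}$ holds iff $K$ is winning. The
lemma is the case $t=0$.

If $t=T$, then $K$ is halting and the claim is immediate. Let $t<T$ and
$i=\ph(K)$. Setting $f_i(t)=b$ turns $W_{K,t}$ into $W_{K^b,t+1}$. Since the
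phase never decreases, the latter depends only on bits $f_j(u)$ with $j\ge i$
and $u>t$, and all of these come after $f_i(t)$ in $\mathcal Q$. Hence the
quantifiers before that of $f_i(t)$ are vacuous, and
\[
\mathcal Q\,W_{K,t}\iff\Game_i\,b\in\{0,1\}:\ \mathcal Q\,W_{K^b,t+1}.
\]
By the induction hypothesis and \eqref{eq:win}, the right-hand side holds iff
$K$ is winning.
\end{proof}

\section{Complexity of \texorpdfstring{$\ADQBF$}{ADQBF}}\label{sec:complexity}

We keep the notation of Section~\ref{sec:machines} and describe a run by a
matrix $\theta$. Numbers in $D$, states and tape symbols are identified with
binary codes of fixed length, which is $m$ in the case of $D$. The
$\forall$-variables are three $m$-tuples: two times $\tu t,\tu t'$ and one
cell $\tu x$. The other variables are as follows.
\[
\begin{array}{lll}
\toprule
\text{Variables}&\text{Constraint}&\text{Intended value}\\
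\midrule
y_1,\dots,y_k&\tu t&\text{the bits }f_1(\tu t),\dots,f_k(\tu t)\\
\tu s,\ \tu h&\tu t&\text{state and head position at time }\tu t\\
\tu a&\tu t,\tu x&\text{symbol in cell $\tu x$ at time }\tu t\\
\tu s',\ \tu h'&\tu t'&\text{state and head position at time }\tu t'\\
\tu a'&\tu t',\tu x&\text{symbol in cell $\tu x$ at time }\tu t'\\
\bottomrule
\end{array}
\]
Equality of a tuple with a tuple or a constant is expressed bit by bit. For
$m$-tuples, with bit $0$ the least significant, $\tu v=\tu u+1$ abbreviates
\[
\bigvee_{i<m}\Big(\neg u_i\wedge v_i\wedge\bigwedge_{j<i}(u_j\wedge\neg v_j)
\wedge\bigwedge_{i<j<m}(u_j\leftrightarrow v_j)\Big),
\]
which is the successor relation on $D$ without wrap-around. We read
$\tu v=\tu u+d$ as $\tu v=\tu u$ if $d=0$, and as $\tu u=\tu v+1$ if $d=-1$.
With $r_0$ the initial state, let $\theta$ be the conjunction of
\begin{align}
\tu t=\tu t'\ &\imp\
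  \tu s=\tu s'\wedge\tu h=\tu h'\wedge\tu a=\tu a',\label{eq:copy}\\
\tu t=0\ &\imp\ \tu s=r_0\wedge\tu h=0\wedge
  \bigwedge_{j<n}(\tu x=j\imp\tu a=w_j)\notag\\
  &\hphantom{{}\imp{}}\ \ \wedge
  \Big(\tu a=\square\vee\bigvee_{j<n}\tu x=j\Big),\label{eq:start}\\
\tu t'=\tu t+1\wedge\tu x=\tu h\ &\imp
  \bigvee_{\delta_b(r,c)=(r',c',d)}
  \left(\begin{aligned}
  &\tu s=r\wedge\tu a=c\wedge y_{\ph(r)}=b\wedge{}\\
  &\tu s'=r'\wedge\tu a'=c'\wedge\tu h'=\tu h+d
  \end{aligned}\right),\label{eq:step}\\
\tu t'=\tu t+1\wedge\tu x\ne\tu h\ &\imp\ \tu a'=\tu a,\label{eq:frame}\\
\tu t=T\ &\imp\bigvee_{r\text{ accepting}}\tu s=r.\label{eq:accept}
\end{align}
The disjunction in \eqref{eq:step} has one term for each
$(b,r,c)\in\{0,1\}\times R\times\Gamma$.

\begin{lemma}\label{lem:matrix}
Skolem functions $f_1,\dots,f_k$ for $y_1,\dots,y_k$ extend to a family
satisfying $\theta$ if and only if the run they determine is accepting.
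\end{lemma}
\begin{proof}
Let $K_0,\dots,K_T$ be this run. Its head stays in $D$, since it makes $T$
steps from cell $0$. Write $S,H,A$ for the tuples of Skolem functions of
$\tu s,\tu h,\tu a$, and $S',H',A'$ for those of the primed variables.
Formula~\eqref{eq:copy} is satisfied iff $(S',H',A')=(S,H,A)$, so we consider
only such families. Call a family \emph{correct at $t$} if $S(t)$, $H(t)$ and
$A(t,0),\dots,A(t,T)$ are the state, the head position and the contents of
cells $0,\dots,T$ in $K_t$.

Formula~\eqref{eq:start} is satisfied iff the family is correct at $0$.
Suppose that it is correct at some $t<T$, and consider the assignments with
$\tu t=t$ and $\tu t'=t+1$. For $\tu x=H(t)$, exactly one term of
\eqref{eq:step} has a true first line, namely the term of the transition from
$K_t$ to $K_{t+1}$ selected by \eqref{eq:run}. So \eqref{eq:step} says that
$S(t+1)$, $H(t+1)$ and $A(t+1,H(t))$ agree with $K_{t+1}$. For every other
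cell $x$, formula \eqref{eq:frame} says that $A(t+1,x)$ agrees with $K_{t+1}$.
Thus \eqref{eq:step} and \eqref{eq:frame} hold under all these assignments iff
the family is correct at $t+1$.

By induction, \eqref{eq:copy}--\eqref{eq:frame} are satisfied by exactly one
extension of $f_1,\dots,f_k$, the one that is correct at every $t\in D$. It
satisfies \eqref{eq:accept} iff $K_T$ is accepting.
\end{proof}

\begin{theorem}[{\cite[Theorem~3.11]{HKLV16}}]\label{thm:main}
Under logspace reductions,
\begin{enumerate}
\item[(i)] $\TRUE(\Sigma_k\text{-}\ADQBF)$ is $\SigmaE{k}$-complete for every
odd $k\ge1$;
\item[(ii)] $\TRUE(\Pi_k\text{-}\ADQBF)$ is $\PiE{k}$-complete for every even
$k\ge2$;
\item[(iii)] $\TRUE(\ADQBF)$ is $\AEXP$-complete.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds are Lemma~\ref{lem:upper}. Let $M$ witness that a language is
in the class in question, and let $w$ be an input of length $n$. Take for $m$
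a sufficiently large polynomial in $n$. In (i) and (ii) the parity of $k$
gives $\Game_k=\exists$. In (iii) take for $k$ a polynomial bound on the
number of phases, plus one if this is needed to make $\Game_k=\exists$. Map
$w$ to
\begin{equation}\label{eq:instance}
\forall\tu t\,\forall\tu t'\,\forall\tu x\;
(Q_1y_1)\cdots(Q_{k-1}y_{k-1})\;
(\exists y_k\,\exists\tu s\,\exists\tu h\,\exists\tu a\,
 \exists\tu s'\,\exists\tu h'\,\exists\tu a')\;\theta
\end{equation}
with the constraints in the table, where $Q_i=\exists$ if $\Game_i=\exists$
and $Q_i=\U$ otherwise. This instance has $k$ blocks and begins with the
required quantifier. By Lemma~\ref{lem:matrix}, its truth is equivalent to the
condition displayed in Lemma~\ref{lem:choice}, and hence to the acceptance of
$w$ by $M$.

The instance is printed by a fixed number of nested loops whose counters are
polynomially bounded in $n$. Each of the $O(k)$ transitions in \eqref{eq:step}
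is computed from the fixed table of $M$ and a phase number. Each constant has
$O(\log n)$ significant bits, except for $T$, whose code is $1^m$. So
logarithmic space suffices.
\end{proof}

In the remaining fragments the last block is a $\U$-block. For completeness we
include the argument of \cite{HKLV16} that such a block contributes nothing.

\begin{theorem}[{\cite[Theorem~3.12]{HKLV16}}]\label{thm:collapse}
$\TRUE(\Sigma_k\text{-}\ADQBF)$ is $\SigmaE{k-1}$-complete for even $k\ge2$,
and $\TRUE(\Pi_k\text{-}\ADQBF)$ is $\PiE{k-1}$-complete for odd $k\ge3$.
\end{theorem}
\begin{proof}
Fix Skolem functions for the first $k-1$ blocks. If $\theta$ holds for all
values of $\tu p$ and $\tu q_k$, then it is satisfied by all Skolem functions
for $\tu q_k$. The converse follows by taking constant functions. Hence moving
$\tu q_k$ into the $\forall$-prefix, with the other constraints unchanged,
gives an equivalent instance with $k-1$ blocks. In the other direction, one
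can append a $\U$-block with an unused variable. The problems for $k$ and
$k-1$ blocks are therefore logspace equivalent, and Theorem~\ref{thm:main}
applies.
\end{proof}

Finally we recover the lower bounds on which the original proof relies. A
prenex $\SO$-sentence consists of quantifiers over Boolean functions, then
quantifiers over propositions, and then a quantifier-free formula in which
function applications may occur as atoms. It is in $\Sigma_k$-$\SO$
(resp.\ $\Pi_k$-$\SO$) if its function quantifiers form $k$ alternating blocks
beginning with $\exists$ (resp.\ $\forall$).

\begin{corollary}[\cite{Lohrey12,Lueck16}]\label{cor:so}
Truth of prenex $\SO$-sentences is $\AEXP$-hard. For every $k\ge1$, it is
$\SigmaE{k}$-hard on $\Sigma_k$-$\SO$ and $\PiE{k}$-hard on $\Pi_k$-$\SO$.
\end{corollary}
\begin{proof}
Writing the Skolem functions of \eqref{eq:instance} as function symbols gives
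an equivalent prenex $\SO$-sentence with the same $k$ blocks. This proves the
first claim and the cases in which the last block is existential. In the other
cases, apply the reduction to the complement of the language and negate the
sentence obtained.
\end{proof}

\section{Summary}

We derived the complexity of $\ADQBF$ and of all its fragments
$\Sigma_k$-$\ADQBF$ and $\Pi_k$-$\ADQBF$ from two inductions on time. The
backward induction of Lemma~\ref{lem:choice} turns alternation into quantified
choice functions. The forward induction of Lemma~\ref{lem:matrix} shows that
five implications describe the run these functions determine. The same formula
serves for constantly and for polynomially many phases, and each of its blocks
except the last has a single variable. Figure~\ref{fig:summary} lists the
steps of the original hardness proof and why they are no longer needed.

\begin{figure}[ht]
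\centering
\small
\begin{tabular}{ll}
\toprule
Step in \cite{HKLV16}&In the present proof\\
\midrule
Hardness of $\SO$ (cited)&Not used; follows as Corollary~\ref{cor:so}\\
Flattening, prenexing, swapping quantifiers&The matrix is written down directly\\
Splitting universal function symbols&Choice functions are read only at $\tu t$\\
Splitting existential function symbols&One implication, \eqref{eq:copy}\\
Replacing existential arguments, Skolemizing&Times and cells are universal from the start\\
\bottomrule
\end{tabular}
\caption{The two hardness proofs compared}\label{fig:summary}
\end{figure}

\end{document}
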